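# Horizon-Free Convergence of Set-based Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Adjé, Garoche and Açıkmeşe showed that the set-based Bellman operator of a Markov decision process (MDP) with uncertain parameters has a unique compact fixed point set. After $k$ iterations, their argument reduces the Hausdorff error by $\gamma^k$, a factor that tends to one with the discount factor $\gamma$. We prove bounds in which the mixing time $n$ replaces the horizon $1/(1-\gamma)$. Suppose that the fixed point set has a least and a greatest element, as it does for interval costs and in stochastic games. Started from the segment joining them, set-based value iteration has error at most $24nD\exp(-\frac12\sqrt{k/n})$ for every $\gamma$, where $D$ is the range of the costs. The square root cannot be improved, although the rate becomes exponential for connected parameter sets. For arbitrary compact sets of costs and transition kernels, a modified iteration depends only logarithmically on the horizon. Finally, we classify all transition kernels by how fast the iteration converges from interval bounds, uniformly in $\gamma$.

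## 1. Introduction

When the parameters of an MDP change during value iteration, as they do for a player facing learning opponents, the iterates need not converge to a point. Li et al. [1] describe their long-run behavior by applying the Bellman operator to sets of value functions. Their main theorem gives a unique compact fixed point set $\mathcal V^\star$ that attracts every compact set, and it follows from the estimate
$$d_H(\mathcal V^k,\mathcal V^\star)\le\gamma^k d_H(\mathcal V^0,\mathcal V^\star).\tag{1}$$
The same estimate holds when the transition kernel is also uncertain [2].

For costs in $[0,1]$, (1) guarantees accuracy $\epsilon$ after about $\frac1{1-\gamma}\log\frac1{\epsilon(1-\gamma)}$ iterations. This dependence is particularly expensive for sets, because each iteration can multiply the number of points by the number of parameters.

For a single MDP that mixes, the slowly decaying error is a constant vector and can be removed by extrapolation. For sets, the distant past contributes a whole set of constant vectors, and no translation recovers it. We show that this set is either an interval or has only very small gaps, so that its two endpoints suffice. This leads to the following results.

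- **Convergence (Theorem 6).** For MDPs with mixing time $n$, a suitably initialized iteration needs $O(n\log^2(n/\epsilon))$ steps, whatever the discount factor and the numbers of states and actions. For connected parameter sets it needs $O(n\log(n/\epsilon))$. If $\mathcal V^\star$ lacks extreme elements, a modified iteration needs $O(n\log\frac1{1-\gamma})$ further steps.
- **Optimality (Proposition 10 and Theorem 12).** For every kernel, our rate from interval bounds is attained by a connected cost set. For disconnected sets the squared logarithm is necessary, even with two cost matrices.
- **Classification (Theorem 11).** For every kernel, the worst normalized error from interval bounds, taken over all $\gamma$, is $e^{-\Omega(\sqrt k)}$, is $\Theta(1/k)$, or stays at least $1/2$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the main theorem, and Section 5 applies it to stochastic games. Section 6 contains the classification, and Section 7 the worst-case example.

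## 2. Related Research

The closest works are [1] and its sequel [2]. The sequel covers uncertain kernels and general contracting value operators. It also gives a containment condition under which $\mathcal V^\star$ has least and greatest elements. These are the optimistic and robust values studied for bounded-parameter and robust MDPs [3, 4]. Other set-valued Bellman operators arise for correlated equilibria [5] and multi-objective MDPs [6]. We know of no earlier convergence rate for the sets of [1, 2] that is uniform in $\gamma$.

For interval costs, [1] states that $\mathcal V^\star$ is a box. The argument there is coordinatewise and identifies only the smallest box containing $\mathcal V^\star$. The two can be far apart (Example 9), so the convergence question is nontrivial for interval costs too.

For a single MDP, extrapolation along constant vectors and contraction in the span seminorm are classical [7, 8, 9], [10, Sec. 6.6]. Lemma 2 records standard facts of this kind. Mixing under all policies is also a common hypothesis for MDPs with changing costs [11].

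Three further ideas are borrowed. We code the points of $\mathcal V^\star$ by parameter sequences, following Hutchinson [12]. The overlapping-interval argument in Lemma 3(b) is the one behind expansions in non-integer bases [13] and the blenders of Bonatti and Díaz [14]. Lemma 4 closes a finite word into a periodic one, in the spirit of Livšic [15]. The new ingredients are the resulting gap bound, which needs no nondegeneracy assumption, and the construction showing that it is sharp.

## 3. MDP and Bellman Operator

**Notation.** We write $[S]=\{0,\dots,S-1\}$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the infinity norm. Vectors and matrices are ordered entrywise. Point-to-set and Hausdorff distances are $d$ and $d_H$. The span $\operatorname{sp}(V)=\max_sV_s-\min_sV_s$ satisfies
$$\|V\|\le|V_0|+\operatorname{sp}(V),\qquad \min_{t\in\mathbb R}\|V-t\mathbf 1\|=\tfrac12\operatorname{sp}(V).\tag{2}$$

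### 3.1 Set-based Bellman operator

Fix states $[S]$, actions $[A]$ and $\gamma\in(0,1)$. A parameter $\theta=(C,P)$ consists of a cost matrix and a transition kernel. Its Bellman operator is
$$f_\theta(V)_s=\min_{a\in[A]}\Big\{C_{sa}+\gamma\sum_{s'}P_{s',sa}V_{s'}\Big\}.$$
Let $\mathcal M$ be a non-empty compact set of parameters. Let $D$ be the largest minus the smallest cost entry occurring in $\mathcal M$. The set-based Bellman operator is
$$F(\mathcal V)=\{f_\theta(V):\theta\in\mathcal M,\ V\in\mathcal V\}.$$
It is a $\gamma$-contraction in $d_H$ on the non-empty compact subsets of $\mathbb R^S$ [1, 2]. Its fixed point is $\mathcal V^\star$.

For a word $w=\theta_0\cdots\theta_{k-1}\in\mathcal M^k$, put $f_w=f_{\theta_0}\circ\cdots\circ f_{\theta_{k-1}}$. For a sequence $\omega\in\mathcal M^{\mathbb N}$, let $\omega|k$ denote its first $k$ letters and $\sigma\omega$ its left shift. The limit
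$$V(\omega)=\lim_{k\to\infty}f_{\omega|k}(X)$$
does not depend on $X$ and is uniform in $\omega$. Hence $V(\cdot)$ is continuous, and $V(w\omega)=f_w(V(\omega))$. Its image is a compact fixed point of $F$, so it equals $\mathcal V^\star$.

We call $\mathcal M$ **extremal** if $\mathcal V^\star$ has a least element $\underline V$ and a greatest element $\overline V$. We then define the box and its diagonal,
$$\mathcal B=\{V:\underline V\le V\le\overline V\},\qquad \mathcal L=\operatorname{conv}\{\underline V,\overline V\}.$$

Two standard cases are extremal [2]. In the first, the kernel is fixed and the cost set has a least and a greatest element. In the second, $\mathcal M$ is a product over states. Indeed, the fixed point of $V\mapsto(\max_\theta f_\theta(V)_s)_s$ dominates every $V(\omega)$. In both cases one parameter attains all $S$ maxima there, so this fixed point belongs to $\mathcal V^\star$. The least element is obtained in the same way.

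### 3.2 Mixing coefficients

**Definition 1.** Let $\mathcal Q$ be the set of row-stochastic matrices induced by a deterministic policy and a kernel occurring in $\mathcal M$. Put $\delta_0=1$ and
$$\delta_k=\max\{\operatorname{sp}(Q_1\cdots Q_kx):Q_i\in\mathcal Q,\ x\in[0,1]^S\}.$$
The **mixing time** is $n=\min\{k:\delta_k\le\frac12\}$, possibly infinite. We also set
$$H=2D\sum_{j\ge0}\gamma^j\delta_j,\qquad T=\Big\lfloor\frac1{8(1-\gamma)}\Big\rfloor.$$

Thus $\delta_k$ is the largest Dobrushin coefficient of a product of length $k$. It does not depend on $\gamma$. By convexity in each factor, allowing mixed policies does not change it. The sequence is non-increasing and submultiplicative. Hence either $n=\infty$ and $\delta_k=1$ for all $k$, or $\delta_k\le2^{-\lfloor k/n\rfloor}$. Consequently,
$$2D\le H\le\min\Big\{4nD,\ \frac{2D}{1-\gamma}\Big\},\tag{3}$$
where the term $4nD$ is omitted if $n=\infty$.

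**Lemma 2.** *Let $w\in\mathcal M^k$.*

*(a) The map $f_w$ preserves order, is $\gamma^k$-Lipschitz, and satisfies $f_w(V+t\mathbf 1)=f_w(V)+\gamma^kt\mathbf 1$.*

*(b) For all $V,V'$, we have $\operatorname{sp}(f_w(V)-f_w(V'))\le\gamma^k\delta_k\operatorname{sp}(V-V')$.*

*(c) All entries of all elements of $\mathcal V^\star$ lie in one interval of length $D/(1-\gamma)$. For $V\in\mathcal V^\star$ and $\theta,\theta'\in\mathcal M$,*
$$\operatorname{sp}(V)\le H/2,\qquad\|f_\theta(V)-f_{\theta'}(V)\|\le H.$$

**Proof.** Part (a) follows from the definition.

For (b), let $a$ and $a'$ attain the minima defining $f_\theta(V)_s$ and $f_\theta(V')_s$. Then
$$\gamma\sum_{s'}P_{s',sa}(V-V')_{s'}\le f_\theta(V)_s-f_\theta(V')_s\le\gamma\sum_{s'}P_{s',sa'}(V-V')_{s'}.$$
Mixing $a$ and $a'$ at each state gives $f_\theta(V)-f_\theta(V')=\gamma Q(V-V')$, where $Q$ is the matrix of a mixed policy. Apply this $k$ times.

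For (c), choosing minimizing actions at every step gives $V(\omega)=\sum_{j\ge0}\gamma^jQ_0\cdots Q_{j-1}c_j$. Here $Q_i\in\mathcal Q$, and the entries of $c_j$ lie between the extreme costs $c_{\min}$ and $c_{\max}$. This proves the bounds on the entries and on the span. Finally, all entries of $f_\theta(V)$ and $f_{\theta'}(V)$ lie in $[c_{\min}+\gamma\min_sV_s,\ c_{\max}+\gamma\max_sV_s]$. This interval has length at most $D+H/2\le H$. ∎

## 4. Set-based Value Iteration at the Mixing Rate

### 4.1 Properties of the fixed point set

The set $\mathcal V^\star$ is the union of the pieces $f_w(\mathcal V^\star)$ with $w\in\mathcal M^k$. By Lemma 2, each piece is close to a line parallel to $\mathbf 1$. We record its extent along that line by
$$K_w=\{f_w(V)_0:V\in\mathcal V^\star\},\qquad I_w=[\min K_w,\max K_w].$$
Note that $K_w=\bigcup_\theta K_{w\theta}$. Our aim is to show that $K_w$ nearly fills $I_w$. We compare two quantities:
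$$\Delta_k=\gamma^{-k}\max\{\|f_{w\theta}(V)-f_{w\theta'}(V)\|:w\in\mathcal M^k,\ \theta,\theta'\in\mathcal M,\ V\in\mathcal V^\star\},$$
$$R=\max_{V,V'\in\mathcal V^\star}\ \min_s\,(V_s-V'_s).$$
The first measures the influence of one parameter after $k$ further updates. The second measures how far one element of $\mathcal V^\star$ can lie above another in every state. Lemma 2 gives $H\ge\Delta_0\ge\Delta_1\ge\cdots$.

**Lemma 3.** *Let $w\in\mathcal M^k$.*

*(a) Every point of $I_w$ is within $\gamma^k\Delta_k/2$ of $K_w$.*

*(b) If $\gamma R\ge\Delta_k$, then $K_w=I_w$.*

**Proof.** (a) Let $t\in I_w\setminus K_w$, and choose $\omega,\omega'$ with $V(w\omega)_0<t<V(w\omega')_0$. Let $\omega^j$ take its first $j$ letters from $\omega'$ and the others from $\omega$. The numbers $t_j=V(w\omega^j)_0$ start below $t$ and converge to a limit above $t$. Hence $t$ lies between two consecutive terms. Consecutive sequences differ in at most one letter, so
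$$|t_{j+1}-t_j|\le\gamma^{k+j}\Delta_{k+j}\le\gamma^k\Delta_k.$$

(b) Let $u$ be a word of length $l\ge k$, and write $I_u=[a,b]$. Choose $\theta,\theta'$ with $b\in K_{u\theta}$ and $a\in K_{u\theta'}$. By Lemma 2(a), $I_{u\theta}$ has length at least $\gamma^{l+1}R$, so it contains $[b-\gamma^{l+1}R,\,b]$.

Replacing $\theta$ by $\theta'$ in a representation of $b$ shows that $I_{u\theta'}$ contains a number at least
$$b-\gamma^l\Delta_l\ge b-\gamma^{l+1}R.$$
It also contains $a$. Thus $I_u=I_{u\theta}\cup I_{u\theta'}$.

Given $t\in I_w$, we can therefore choose $\omega$ letter by letter so that $t\in I_{w(\omega|j)}$ for all $j$. These intervals contain $V(w\omega)_0$, and their lengths tend to zero. Hence $t=V(w\omega)_0\in K_w$. ∎

The next lemma shows that an influence which outlasts mixing can be repeated periodically. The repetitions add up to enough overlap for Lemma 3(b).

**Lemma 4.** *If $1\le J\le T$ and $\Delta_J\ge4\delta_JH$, then $\gamma R\ge\Delta_J$.*

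**Proof.** Choose $w\in\mathcal M^J$, $\theta,\theta'\in\mathcal M$ and $V\in\mathcal V^\star$ attaining $\Delta_J$, and put $E=f_{w\theta}(V)-f_{w\theta'}(V)$. After exchanging $\theta$ and $\theta'$ if necessary, $\max_sE_s=\gamma^J\Delta_J$. Both $f_\theta(V)$ and $f_{\theta'}(V)$ lie in $\mathcal V^\star$, so Lemma 2 gives $\operatorname{sp}(E)\le\gamma^J\delta_JH$. Therefore
$$E\ge\gamma^J(\Delta_J-\delta_JH)\mathbf 1.$$

Write $V=f_v(Y)$ with $v\in\mathcal M^J$ and $Y\in\mathcal V^\star$. Define the words $u=w\theta v$ and $u'=w\theta'v$, both of length $2J+1$. For any $Z\in\mathcal V^\star$, Lemma 2 and (2) give
$$f_v(Z)=V+t\mathbf 1+e\qquad\text{with }t\in\mathbb R,\quad\|e\|\le\delta_JH/2.$$
The term $t\mathbf 1$ has the same effect on $f_{w\theta}$ and on $f_{w\theta'}$. Hence
$$f_u(Z)-f_{u'}(Z)\ge E-2\gamma^{J+1}\|e\|\mathbf 1\ge\gamma^J(\Delta_J-2\delta_JH)\mathbf 1\ge\tfrac12\gamma^J\Delta_J\mathbf 1.\tag{4}$$

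Let $X=V(uuu\cdots)$ and $X'=V(u'u'u'\cdots)$. These elements of $\mathcal V^\star$ are fixed by $f_u$ and $f_{u'}$, respectively. Put $\mu=\min_s(X_s-X'_s)$. Lemma 2(a), followed by (4) with $Z=X'$, gives
$$X=f_u(X)\ge f_u(X')+\gamma^{2J+1}\mu\mathbf 1\ge X'+\big(\tfrac12\gamma^J\Delta_J+\gamma^{2J+1}\mu\big)\mathbf 1.$$
It follows that
$$\gamma R\ge\gamma\mu\ge\frac{\gamma^{J+1}}{2(1-\gamma^{2J+1})}\,\Delta_J.$$
Since $J\ge1$ and $J(1-\gamma)\le\frac18$, Bernoulli's inequality gives $\gamma^{J+1}\ge\frac34$ and $1-\gamma^{2J+1}\le\frac38$. The last fraction is therefore at least one. ∎

Define
$$\Gamma_k=\begin{cases}0&\text{if $\mathcal M$ is connected or }\operatorname{diam}\mathcal V^\star\ge3H,\\[2pt]2H\gamma^k\delta_{\min\{k,T\}}&\text{otherwise.}\end{cases}$$

**Proposition 5.** *For every $w\in\mathcal M^k$, we have $d_H(K_w,I_w)\le\Gamma_k$. If $n<\infty$, then for every $\gamma\in(0,1)$,*
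$$\gamma^k\delta_{\min\{k,T\}}\le2\exp\big(-\tfrac12\sqrt{k/n}\big).\tag{5}$$

**Proof.** If $D=0$, then $\mathcal V^\star$ is a point, so assume $D>0$. If $\mathcal M$ is connected, then $K_w$ is a continuous image of the connected space $\mathcal M^{\mathbb N}$, and $K_w=I_w$.

Suppose $\operatorname{diam}\mathcal V^\star\ge3H$. Lemma 2(c) and (3) give $\gamma\ge5/6$ and $R\ge\operatorname{diam}\mathcal V^\star-H\ge2H$. Thus $\gamma R\ge H\ge\Delta_k$, and Lemma 3(b) applies.

Otherwise put $J=\min\{k,T\}$. If $\Delta_J\le4\delta_JH$, use Lemma 3(a) and $\Delta_k\le\Delta_J$. This case includes $J=0$. If $\Delta_J>4\delta_JH$, Lemma 4 gives $\gamma R\ge\Delta_J\ge\Delta_k$, so $K_w=I_w$.

For (5), note first that $\delta_k\le2^{-\lfloor k/n\rfloor}\le2\exp(-\frac12\sqrt{k/n})$. Moreover, by the inequality of arithmetic and geometric means,
$$\gamma^k\delta_T\le2\exp\Big(-k(1-\gamma)-\frac{\ln2}{8n(1-\gamma)}\Big)\le2\exp\Big(-\sqrt{\frac{k\ln2}{2n}}\Big).$$
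Since $\sqrt{(\ln 2)/2}>\frac12$, this proves (5). ∎

### 4.2 Convergence to the fixed point set

Proposition 5 reduces the approximation of $\mathcal V^\star$ to finding the endpoints of the intervals $I_w$. For extremal $\mathcal M$, order preservation gives
$$I_w=\big[f_w(\underline V)_0,\ f_w(\overline V)_0\big].\tag{6}$$

For general $\mathcal M$, we estimate the endpoints by scalar equations. Let $k\ge1$. For $w=\theta_0\cdots\theta_{k-1}$, put $w^+=\theta_1\cdots\theta_{k-1}$ and $U_w=f_w(0)-f_w(0)_0\mathbf 1$. Consider
$$a_w=\min_{\theta\in\mathcal M}\{f_{\theta_0}(U_{w^+\theta})_0+\gamma a_{w^+\theta}\},\qquad b_w=\max_{\theta\in\mathcal M}\{f_{\theta_0}(U_{w^+\theta})_0+\gamma b_{w^+\theta}\}.\tag{7}$$
By contraction, each equation has a unique continuous solution on $\mathcal M^k$. For finite $\mathcal M$, these are deterministic discounted MDPs, which can be solved exactly in a number of arithmetic operations polynomial in $|\mathcal M|^k$ and independent of $\gamma$ [16]. Define
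$$\mathcal W^k=\{U_w+t\mathbf 1:w\in\mathcal M^k,\ a_w\le t\le b_w\}.$$

Finally, let $\mathcal O$ be the compact set of vectors $V$ with $V'\le V\le V''$ for some $V',V''\in\mathcal V^\star$. For extremal $\mathcal M$, it equals $\mathcal B$.

**Theorem 6.** *Let $\mathcal M$ be any non-empty compact parameter set, let $\gamma\in(0,1)$, and let $k\ge1$.*

*(i) For every $V^0\in\mathbb R^S$ and $w\in\mathcal M^k$,*
$$d(f_w(V^0),\mathcal V^\star)\le\gamma^kd(V^0,\mathcal O)+\gamma^k\delta_k\big(\operatorname{sp}(V^0)+\tfrac H2\big)+\Gamma_k.$$

*(ii) If $\mathcal M$ is extremal, then every connected compact $\mathcal V^0$ with $\{\underline V,\overline V\}\subseteq\mathcal V^0\subseteq\mathcal B$ satisfies*
$$d_H(F^k(\mathcal V^0),\mathcal V^\star)\le\gamma^k\delta_k\Big(\max_{V\in\mathcal V^0}\operatorname{sp}(V)+\tfrac H2\Big)+\Gamma_k.\tag{8}$$
*In particular, if $n<\infty$, then*
$$d_H(F^k(\mathcal L),\mathcal V^\star)\le24\,nD\exp\big(-\tfrac12\sqrt{k/n}\big).\tag{9}$$
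*If $\mathcal M$ is connected or $\operatorname{diam}\mathcal V^\star\ge3H$, the right side of (9) can be replaced by $4nD\gamma^k2^{-\lfloor k/n\rfloor}$.*

*(iii) Whether or not $\mathcal M$ is extremal,*
$$d_H(\mathcal W^k,\mathcal V^\star)\le\frac{H\gamma^k\delta_k}{2(1-\gamma)}+\Gamma_k.$$

**Proof.** (i) Let $X\in\mathcal O$ be nearest to $V^0$. Order preservation gives $f_w(X)_0\in I_w$. By Proposition 5, some $V\in\mathcal V^\star$ satisfies
$$|f_w(V^0)_0-f_w(V)_0|\le\gamma^kd(V^0,\mathcal O)+\Gamma_k.$$
By Lemma 2, the span of $f_w(V^0)-f_w(V)$ is at most $\gamma^k\delta_k(\operatorname{sp}(V^0)+H/2)$. Since $f_w(V)\in\mathcal V^\star$, the claim follows from (2).

(ii) Part (i) bounds the distance from each point of $F^k(\mathcal V^0)$ to $\mathcal V^\star$. Conversely, write a point of $\mathcal V^\star$ as $f_w(V)$ with $V\in\mathcal V^\star$. By (6) and connectedness, some $V^0\in\mathcal V^0$ satisfies $f_w(V^0)_0=f_w(V)_0$. The same span estimate completes the proof of (8).

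The span is convex, so it is at most $H/2$ on $\mathcal L$. The error from $\mathcal L$ is therefore at most $H\gamma^k\delta_k+\Gamma_k\le3H\gamma^k\delta_{\min\{k,T\}}$. Now use (3) and (5). When $\Gamma_k=0$, use $\delta_k\le2^{-\lfloor k/n\rfloor}$ instead of (5).

(iii) Put $\eta=\gamma^k\delta_kH/2$ and $U(\omega)=V(\omega)-V(\omega)_0\mathbf 1$. Lemma 2 and (2) give $\|U(\omega)-U_{\omega|k}\|\le\eta$. By Proposition 5, the set
$$\mathcal S^k=\{U_w+t\mathbf 1:w\in\mathcal M^k,\ t\in I_w\}$$
therefore satisfies
$$d_H(\mathcal S^k,\mathcal V^\star)\le\eta+\Gamma_k.\tag{10}$$

Lemma 2(a) gives $V(\omega)_0=f_{\omega_0}(U(\sigma\omega))_0+\gamma V(\sigma\omega)_0$, and hence
$$V(\omega)_0=\sum_{j\ge0}\gamma^jf_{\omega_j}\big(U(\sigma^{j+1}\omega)\big)_0.$$
Replacing each $U(\sigma^{j+1}\omega)$ by $U_{(\sigma^{j+1}\omega)|k}$ changes this sum by at most $\gamma\eta/(1-\gamma)$. The minimum and maximum of the modified sum, over sequences starting with $w$, solve (7). They are thus $a_w$ and $b_w$. It follows that $d_H(\mathcal W^k,\mathcal S^k)\le\gamma\eta/(1-\gamma)$. Adding (10) proves (iii). ∎

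**Remark.** Part (ii) uses the operator of [1] unchanged. Its only extra input is the pair $\underline V,\overline V$, which for interval costs comes from two ordinary MDPs. By contraction, an error $\eta$ in this pair adds at most $\gamma^k\eta$ to (9).

### 4.3 Computing the fixed point set

For fixed mixing time and a fixed number of parameters, these estimates give a polynomial approximation scheme for the whole set.

**Corollary 7.** *Let $|\mathcal M|=N\ge2$, $n<\infty$ and $0<\epsilon\le D$. Given one point of $\mathcal V^\star$, a finite union of points and segments within Hausdorff distance $\epsilon$ of $\mathcal V^\star$ can be computed in*
$$\operatorname{poly}(S,A)\cdot\Big(\frac{2nD}{\epsilon(1-\gamma)}\Big)^{O(n\log N)}$$
*arithmetic operations and comparisons. If $\mathcal M$ is extremal and $\underline V,\overline V$ are given, the factor $1-\gamma$ can be deleted.*

**Proof.** Put $\eta=\epsilon(1-\gamma)/2$. Starting from the given point, repeatedly apply $F$ and keep a maximal subset whose pairwise distances exceed $\eta$. All these sets lie in $\mathcal V^\star$. After $j$ rounds the error is at most $(\gamma^jD+\eta)/(1-\gamma)$, so $\lceil\frac1{1-\gamma}\ln\frac{D}{\eta}\rceil$ rounds suffice.

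Let $l=n\lceil\log_2(8nD/\eta)\rceil$, so that $H\delta_l\le\eta/2$. Consider two points of the same piece $f_w(\mathcal V^\star)$, with $w\in\mathcal M^l$. If their entries at state $0$ differ by at most $\eta/2$, then they are within $\eta$ of each other. Each retained set therefore has at most $N^l\big(1+\frac{2D}{(1-\gamma)\eta}\big)$ points. This proves the first claim.

For the second, let $k=n\lceil\log_2(12nD/\epsilon)\rceil$. If $T\ge k$, compute the $N^k$ segments of $\mathcal S^k$ from (6). By (10), their error is at most $\frac52H\delta_k\le\epsilon$. If $T<k$, then $1/(1-\gamma)<8k$, and the first procedure already has the claimed cost. ∎

## 5. Stochastic Games

In [1], the fixed point set bounds the controller's stationary Nash equilibrium values in a single controller game. Theorem 6 shows how quickly this bound can be approached, and it applies to general games.

Consider a finite discounted stochastic game with any number of players, all of whom may affect the transitions. A choice of mixed actions by the opponents at each state induces a cost matrix and a kernel for player one. Let $\mathcal M$ be the set of these pairs. It is compact, connected and a product over states, so it is extremal and $\Gamma_k=0$.

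A *Markov perfect equilibrium* is a profile of possibly time-dependent Markov policies, each optimal against the others from every state and date. Stationary Nash equilibria in the sense of [1] are a special case.

**Corollary 8.** *The set $\mathcal V^\star$ is the union, over all cost functions of the opponents, of player one's Markov perfect equilibrium values. The sets $F^k(\mathcal B)$ decrease, contain $\mathcal V^\star$, and satisfy*
$$d_H(F^k(\mathcal B),\mathcal V^\star)\le\frac{2D}{1-\gamma}\,\gamma^k\delta_k.\tag{11}$$
*If $n<\infty$ and player one starts value iteration on $\mathcal L$, then $d(V^k,\mathcal V^\star)\le4nD\,2^{-\lfloor k/n\rfloor}$, however the opponents update their policies.*

**Proof.** Against Markov opponents inducing $\theta_0,\theta_1,\dots$, player one's optimal values $X^t$ are bounded and satisfy $X^t=f_{\theta_t}(X^{t+1})$. Thus $X^0=V(\theta_0\theta_1\cdots)\in\mathcal V^\star$. Conversely, if the opponents have zero costs, then any sequence of their policies, together with player one's minimizing actions, is an equilibrium. This realizes every $V(\omega)$.

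Order preservation and invariance of $\mathcal V^\star$ give $\mathcal V^\star\subseteq F(\mathcal B)\subseteq\mathcal B$. The span on $\mathcal B$ is at most $D/(1-\gamma)$. Both estimates now follow from Theorem 6(ii) and (3). ∎

## 6. Application to Interval Initial Sets

We now return to the setting of [1], with a fixed kernel $P$ and a compact cost set $\mathcal C$. We start the iteration from the interval bounds $\mathcal B$.

**Example 9.** Take two states, one action, all transition probabilities equal to $\frac12$, and $\mathcal C=[0,1]^2$. Then
$$\mathcal B=\big[0,\tfrac1{1-\gamma}\big]^2,\qquad\mathcal V^\star=[0,1]^2+\big\{t\mathbf 1:0\le t\le\tfrac\gamma{1-\gamma}\big\}.$$
Every point of $\mathcal V^\star$ has span at most one, so $d_H(\mathcal B,\mathcal V^\star)\ge\frac{\gamma}{2(1-\gamma)}$. Here $\delta_1=0$, and $F(\mathcal B)=\mathcal V^\star$ after one step. From $\{0\}$, the error after $k$ steps is $\gamma^k/(1-\gamma)$.

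### 6.1 The exact rate for connected cost sets

**Proposition 10.** *For every kernel, there is a connected compact set $\mathcal C\subseteq[0,1]^{S\times A}$ with a least and a greatest element such that, for all $\gamma$ and all $k\ge1$,*
$$\tfrac12\gamma^k\delta_k\le d_H(F^k(\mathcal B),\mathcal V^\star)\le\tfrac2{1-\gamma}\gamma^k\delta_k.$$

**Proof.** Let $\mathcal C$ consist of the matrices in $[0,1]^{S\times A}$ for which $\min_aC_{sa}$ does not depend on $s$. This compact set is star-shaped about $0$ and contains the matrix of ones. The upper bound follows as in (11).

Each Bellman operator maps constant vectors to constant vectors. Hence $\mathcal V^\star\subseteq\mathbb R\mathbf 1$, while $\mathcal B=[0,\frac1{1-\gamma}]^S$.

Given a deterministic policy with matrix $Q$, assign cost $0$ to its actions and cost $1$ to all others. This matrix lies in $\mathcal C$, and its Bellman operator equals $V\mapsto\gamma QV$ on $[0,1]^S$. Therefore $F^k(\mathcal B)$ contains $\gamma^kQ_1\cdots Q_kx$ for all $Q_i\in\mathcal Q$ and $x\in[0,1]^S$. The lower bound follows from (2). ∎

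### 6.2 Classification of transition kernels

Define the worst normalized error
$$e_k(P)=\sup_{\gamma,\,\mathcal C}\ (1-\gamma)\,d_H(F^k(\mathcal B),\mathcal V^\star).$$
The supremum runs over $\gamma\in(0,1)$ and over compact $\mathcal C\subseteq[0,1]^{S\times A}$ with a least and a greatest element. Estimate (1) gives no decay of $e_k(P)$.

Let $G(V)_s=\min_a\sum_{s'}P_{s',sa}V_{s'}$, and put
$$\rho_k=\max_{x\in[0,1]^S}\operatorname{sp}(G^k(x)),\qquad m=\min\{k\ge1:\rho_k\le\tfrac12\}.$$
The map $G$ is positively homogeneous and commutes with adding constants, so $\rho_k$ is submultiplicative. Also $\rho_k\le\delta_k$, so $m\le n$.

The condition $m<\infty$ is much weaker than $n<\infty$. It holds as soon as a single mixed policy induces an irreducible aperiodic chain $Q$. Indeed, if all entries of $Q^k$ are at least $\alpha>0$, then $(\min_sx_s)\mathbf 1\le G^k(x)\le Q^kx$ gives $\rho_k\le1-\alpha$.

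**Theorem 11.** *Every kernel falls into exactly one of the following cases, and the stated bounds hold for all $k\ge1$.*

*(a) If $n<\infty$, then $e_k(P)\le12\exp(-\frac12\sqrt{k/n})$.*

*(b) If $n=\infty$ and $m<\infty$, then $\frac1{12k}\le e_k(P)\le\frac{6m}k$.*

*(c) If $m=\infty$, then $e_k(P)\ge\frac12$.*

**Proof.** (a) The span on $\mathcal B$ is at most $1/(1-\gamma)$, and $(1-\gamma)H\le2$. By (8), the normalized error is at most $6\gamma^k\delta_{\min\{k,T\}}$. Apply (5).

(b) Here $\delta_k=1$. Proposition 10 with $\gamma=k/(k+1)$ gives $e_k(P)\ge\frac1{2e(k+1)}\ge\frac1{12k}$.

For the upper bound, every word $w$ of length $m$ satisfies
$$\gamma^mG^m(V)\le f_w(V)\le\gamma^mG^m(V)+m\mathbf 1.$$
Hence $\operatorname{sp}(f_w(V))\le\frac12\operatorname{sp}(V)+m$. The span is therefore at most $2m$ on $\mathcal V^\star$, and at most $\frac{2^{-j}}{1-\gamma}+2m$ on $F^{jm}(\mathcal B)$.

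Since the kernel is fixed, $\Delta_0\le1$. By (6) and Lemma 3(a), each point of $F^{jm}(\mathcal B)$ differs at state $0$ by at most $\frac12$ from some point of $\mathcal V^\star$. Using (2) and $\mathcal V^\star\subseteq F^{jm}(\mathcal B)$, we obtain
$$d_H(F^{jm}(\mathcal B),\mathcal V^\star)\le\frac{2^{-j}}{1-\gamma}+4m+\frac12.$$
Take $j=\lfloor k/(2m)\rfloor$ and apply (1) to the remaining steps, of which there are at least $k/2$. The normalized error is at most
$$2^{-j}+\tfrac92m(1-\gamma)\gamma^{k/2}\le\frac{2m}k+\frac{9m}{ek}\le\frac{6m}k.$$

(c) Here $\rho_k=1$ for all $k$. Let $\mathcal C$ consist of the constant matrices with entries in $[0,1]$. Then $\mathcal V^\star\subseteq\mathbb R\mathbf 1$, and $F^k(\mathcal B)$ contains $\gamma^kG^k(x)/(1-\gamma)$ for every $x\in[0,1]^S$. By (2), the normalized error is at least $\gamma^k/2$. Let $\gamma\to1$. ∎

## 7. Worst-Case Example

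We now show that the square root in (9) is necessary. The construction creates gaps in $\mathcal V^\star$ that shrink only at the rate $\gamma^k$.

**Theorem 12.** *For all integers $n\ge1$ and $k\ge16n$, there are a kernel with mixing time at most $n$, two cost matrices $C^0\le C^1$ with $D\le2$, and a discount factor with the following property. Every connected compact set $\mathcal V^0$ containing $\underline V$ and $\overline V$ satisfies*
$$d_H(F^k(\mathcal V^0),\mathcal V^\star)\ge2^{-8}\exp\big(-4\sqrt{k/n}\big).$$

This covers the diagonal, the box, and every other connected compact outer bound on $\mathcal V^\star$.

**Proof.** Put
$$J=\lceil\sqrt{kn}\rceil,\quad\gamma=4^{-1/J},\quad\lambda=2^{-1/n},\quad\kappa=(\gamma\lambda)^{3J},\quad\beta=\frac{\kappa(1-\lambda)}{2(1-\gamma)}.$$
Then $4n\le J\le\frac54\sqrt{kn}$ and $3J\le k$. In particular $\gamma\ge\lambda$, so $\beta\ge\kappa/2$. We identify the two parameters with the bits $0$ and $1$.

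*Step 1: a monotone score.* Let $p$ be the periodic sequence with $p_j=1$ exactly when $J$ divides $j$. For $i\in[J]$, let $\mathcal X_i$ consist of the words $x\in\{0,1\}^{3J}$ that begin with $p_i\cdots p_{i+J-1}$.

For $x\in\mathcal X_i$, compare $x_0\cdots x_{3J-i-1}$ lexicographically with $p_i\cdots p_{3J-1}$. Set $g(x)=-1$, $0$ or $1$ according as the first word is smaller, equal or larger. Let $\mathcal X$ consist of all the $\mathcal X_i$ together with the word of ones, which receives score $1$.

Each word in $\mathcal X_i$ has exactly one $1$ among its first $J$ letters. Hence words in different $\mathcal X_i$ are incomparable entrywise. Lexicographic order extends entrywise order, so $g$ is non-decreasing on $\mathcal X$. For a binary sequence $\omega$, define
$$g(\omega)=\min\{g(x):x\in\mathcal X,\ x\ge\omega|3J\}.$$
By monotonicity, this equals $g(\omega|3J)$ whenever $\omega|3J\in\mathcal X$.

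*Step 2: the MDP.* There is a root state $o$ and an idle state $z$. There are also checking states $(x,i)$ for $x\in\mathcal X$ and $1\le i<3J$, and recording states $r_i$ for $0\le i<3J$. We interpret $(x,3J)$ as $z$.

The actions are the words in $\mathcal X$, and they differ only at the root. Every transition goes to $o$ with probability $1-\lambda$, and to the listed successor with probability $\lambda$. Square brackets in the table denote indicators.

| State | Cost under bit $b$ | Successor |
|---|---|---|
| $o$, action $x$ | $\frac\kappa2g(x)+[b>x_0]$ | $(x,1)$ |
| $(x,i)$ | $[b>x_i]$ | $(x,i+1)$ |
| $r_0$ | $b$ | $z$ |
| $r_i$, $i\ge1$ | $0$ | $r_{i-1}$ |
| $z$ | $0$ | $z$ |

We have $C^0\le C^1$ and $D\le2$. Also $\delta_1\le\lambda$, so the mixing time is at most $n$.

For every $V$, subtracting the Bellman update at $z$ gives
$$f_b(V)_s-f_b(V)_z=\min_a\{C^b_{sa}+\gamma\lambda(V_{\operatorname{succ}(s,a)}-V_z)\}.$$
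Thus, for every word $w$ of length at least $3J$ and every $V$,
$$f_w(V)_{r_i}-f_w(V)_z=(\gamma\lambda)^iw_i\qquad(0\le i<3J).\tag{12}$$
Likewise,
$$V(\omega)_o-V(\omega)_z=\min_{x\in\mathcal X}\Big\{\frac\kappa2g(x)+\sum_{i<3J}(\gamma\lambda)^i[\omega_i>x_i]\Big\}=\frac\kappa2g(\omega).$$
For the last equality, an action with a nonzero indicator has total at least $\kappa/2$, which the word of ones already achieves. The Bellman equation at $z$ now gives
$$V(\omega)_z=\beta(1-\gamma)\sum_{j\ge1}\gamma^jg(\sigma^j\omega).\tag{13}$$

*Step 3: gaps.* By (13), $V(p)_z=0$. Suppose that $\omega$ first differs from $p$ at an index $l\ge3J$. Put $q=\lfloor l/J\rfloor\ge3$ and $\xi=\omega_l-p_l\in\{-1,1\}$.

For $j<(q-1)J$, the word $(\sigma^j\omega)|3J$ lies in $\mathcal X_{j\bmod J}$. Its score compares $\omega$ with $p$ on the indices from $j$ to $(\lfloor j/J\rfloor+3)J-1$. Hence
$$g(\sigma^j\omega)=\begin{cases}0,&j<(q-2)J,\\ \xi,&(q-2)J\le j<(q-1)J.\end{cases}$$
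All later scores lie in $[-1,1]$. Since $\gamma^J=\frac14$, (13) yields
$$\tfrac12\,4^{2-q}\le\xi\,V(\omega)_z/\beta\le4^{2-q}.\tag{14}$$
Consequently, whenever $\omega|3J=p|3J$,
$$|V(\omega)_z|/\beta\in\{0\}\cup\bigcup_{i\ge1}\big[\tfrac12\,4^{-i},\,4^{-i}\big].\tag{15}$$

*Step 4: an iterate inside a gap.* Let $w=p|k$ and $q=\lceil k/J\rceil$. One extension of $w$ is $p$. Another first differs from $p$ at index $qJ$, with $\xi=-1$. By (14), their values at $z$ are $0$ and at most $-\frac12\beta4^{2-q}$.

Both values lie between $f_w(\underline V)_z$ and $f_w(\overline V)_z$. Since $\mathcal V^0$ is connected, some $Y\in f_w(\mathcal V^0)$ has $Y_z=-\frac38\beta4^{2-q}$.

Compare $Y$ with an arbitrary $V(\omega)\in\mathcal V^\star$. If $\omega|3J\ne p|3J$, then (12) gives $\|Y-V(\omega)\|\ge\kappa/2$. Otherwise (15) gives
$$\|Y-V(\omega)\|\ge\tfrac18\beta\,4^{2-q}\ge\tfrac\kappa4\,4^{-k/J}.$$
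Combining the two cases,
$$d(Y,\mathcal V^\star)\ge2^{-8-3J/n-2k/J}\ge2^{-8-\frac{23}4\sqrt{k/n}}\ge2^{-8}\exp\big(-4\sqrt{k/n}\big).\qquad∎$$

## 8. Conclusion

For mixing MDPs, the fixed point set of the set-based Bellman operator is close to a union of segments parallel to the constant vector, even when the parameter set is finite. Once the ends of these segments are supplied, set-based value iteration converges independently of the discount factor. The worst-case exponent has order $\sqrt{k/n}$ in general and order $k/n$ for connected parameter sets.

The improvement does not extend to every kernel. By Proposition 10, the rate $\gamma^k$ is attained from interval bounds whenever $n=\infty$, and Theorem 11 determines when the normalized error still decays uniformly. It remains open whether other easily computed initial sets restore uniform convergence for periodic and multichain MDPs.
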